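# The Laws of Information Leakage in Index Coding With Sensitive and Non-Sensitive Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study index coding with a guessing adversary, where each message is non-sensitive, known to the adversary, or sensitive, and ask how leakage can depend on this classification. We compare four rates: the best scalar linear rate, the best vector linear rate, the optimal rate, and the lower bound given by acyclic subproblems. They are ordered and non-negative, and the first and last are integers. Moving one message from non-sensitive to known to sensitive never lowers a rate, and raises it by at most one in total. We prove that there are no other general laws. Any four rational-valued functions of the classification of $r$ messages that obey these laws arise from one unicast problem with additional sensitive and non-sensitive messages, over all finite fields at once. We also characterize the rational-valued functions that arise when all additional messages are non-sensitive, the adversary's side information is fixed, and a message may be wanted twice. Finally, the four rates coincide in unicast problems with at most two sensitive messages, but not always with three.

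## I. Introduction

In index coding [1], [2], a server broadcasts to receivers that each want some messages and already hold others. Liu et al. [3] considered an eavesdropper that knows one class of messages and tries to guess a second, sensitive class. The remaining messages are non-sensitive and can act as keys. They found the least leakage rate of deterministic scalar linear codes, and bounded the leakage of all codes from below in terms of the broadcast rate of an enlarged problem. The journal version [4] shows that this bound is attained. It cannot be evaluated in general, since comparing a broadcast rate with an integer is undecidable [5]. In [3] it is estimated through the maximal acyclic induced subgraph (MAIS) bound.

It is therefore natural to look for general laws that relate these quantities to each other, or relate the leakage under one classification to the leakage under another. A toy example shows that the most obvious candidates fail. Let one receiver know $X_4$ and want $X_1,X_3$, and let another know $X_5$ and want $X_2,X_3$. Either $X_1$ or $X_3$ alone can be hidden. The sensitive sets $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$ all have optimal leakage rate one, attained by $(X_1+X_4,X_2+X_5,X_3)$. The cost of declaring $X_1$ sensitive is thus $0$, then $1$, then $0$, as the other sensitive messages grow from $\emptyset$ to $\{3\}$ to $\{2,3\}$. Leakage is neither submodular nor supermodular.

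We find the complete list of laws. In particular, no general inequality between the bounds of [3] and the optimum, however many classifications it involves, goes beyond this list. Earlier work gives large gaps between linear and nonlinear broadcast rates [6], [7], and [3] notes that its two bounds are not within a constant of each other. Those results compare two numbers for one classification, whereas we prescribe four functions exactly. The closest precedent in spirit is Alon and Lubetzky's construction of channels with prescribed privileged sets of senders [8].

Section II describes the model, and Section III builds the auxiliary problems that we need. Section IV proves the main characterization. Section V treats the case in which all additional messages are non-sensitive, where further laws appear. Section VI solves unicast problems with two sensitive messages.

## II. Problem Formulation

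### A. System Model and Preliminaries

There are $n$ independent messages $X_i$, each uniform on $\mathbb F_q^t$. Receiver $i$ wants $X_{W_i}$ and knows $X_{A_i}$, where $W_i\cap A_i=\emptyset$. The server broadcasts a possibly randomized codeword $Y$, and a code is *valid* if every receiver decodes without error. A problem is *unicast* if no message is wanted by more than one receiver. Entropies are taken to base $q$.

We regard each receiver as a *rule* $A_i\to W_i$. The *closure* $\operatorname{cl}(T)$ is the smallest superset of $T$ that contains $W_i$ whenever it contains $A_i$. We say that $T$ *generates* every subset of $\operatorname{cl}(T)$.

### B. Information Leakage Metric

A *classification* partitions the messages into the known set $K$, the sensitive set $S$ and the non-sensitive set $U$. With $s=|S|$, the leakage of a code is [3]
$$L=\log_q\Big(q^{st}\,\mathbb E\big[\max_{x_S}P(x_S\mid X_K,Y)\big]\Big).$$
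We consider four rates.

- $\mathcal L_1$ is the least leakage of a valid deterministic linear code with $t=1$. This is the fitting-matrix expression of [3, Theorem 1].
- $\mathcal L_2$ is the infimum of $L/t$ over valid deterministic linear codes of all lengths.
- $\mathcal L_3=\mathcal L^*$ is the infimum of $L/t$ over all valid codes. By [4], it equals the bound of [3, Theorem 2].
- $\mathcal L_4=s-\min\{|T|:K\cup T\text{ generates }S\}$. This is the bound of [3, Theorem 2] with the broadcast rate replaced by the generalized MAIS bound.

It is convenient to work with the *secrecy* $E_j(S|K)=s-\mathcal L_j$.

### C. Admissible Sets

A nonempty set $\mathcal C$ of message tuples is *admissible* if any two of its elements that agree on $A_i$ also agree on $W_i$, for every $i$. These are the independent sets of the confusion graph [9]. Translates, nonempty subsets and coordinatewise concatenations of admissible sets are admissible. Write $\mathcal C_S$ for the projection onto $S$. Every admissible set has *type 3*, a subspace also has *type 2*, and a subspace with $t=1$ also has *type 1*.

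The next lemma restates ideas from [3], [4].

**Lemma 1.** For $j\le3$, $E_j(S|K)$ is the supremum of $t^{-1}\log_q|\mathcal C_S|$ over admissible sets of type $j$ on which $x_K=0$. For $j=2,3$, the best value at length $t$ converges to this supremum. Moreover, $E_1\le E_2\le E_3\le E_4\le s$.

*Proof.* The tuples compatible with a given $(x_K,y)$ form an admissible set, which we may translate so that $x_K=0$. The adversary therefore succeeds with probability at least $1/\max_{\mathcal C}|\mathcal C_S|$. Conversely, thin $\mathcal C$ to one tuple per value of $x_S$, and broadcast $X+Z$ with $Z$ uniform on $\mathcal C$. This code is valid, and given $(X_K,Y)$ the tuple $X_S$ is uniform on $|\mathcal C_S|$ values.

A linear encoder is valid iff its kernel is admissible. Its leakage is then $st-\dim\mathcal C_S$, where $\mathcal C$ is the part of the kernel with $x_K=0$. Convergence follows from concatenation and Fekete's lemma. Finally, if $K\cup T$ generates $S$, then $x_T$ determines $x_S$ on $\mathcal C$. ∎

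Our converses use polymatroids, that is, nondecreasing submodular set functions $h$ with $h(\emptyset)=0$. Write $h(A|B)=h(A\cup B)-h(B)$, and say that $h$ *obeys* a rule $A\to W$ if $h(W|A)=0$. We use three classes.

- $\mathcal H_1$ consists of the functions $T\mapsto\dim\sum_{i\in T}V_i$, for finite-dimensional subspaces $V_i$ over the algebraic closure $\overline{\mathbb F}_q$.
- $\mathcal H_2$ consists of these functions divided by positive integers.
- $\mathcal H_3$ consists of all polymatroids.

Each class is closed under conditioning, $h\mapsto h(\cdot|B)$. For $j\le3$, let $\bar E_j(S|K)$ be the supremum of $h(S)$ over those $h\in\mathcal H_j$ that obey all rules and have $h(K)=0$ and $h(i)\le1$ for every $i$. Put $\bar E_4=E_4$. Then
$$E_j\le\bar E_j.$$
For a subspace $\mathcal C$, let $V_i$ be spanned by the coordinates of message $i$, viewed as functionals on $\mathcal C$. For a general $\mathcal C$, use the entropies of a uniform element of the thinned set. In both cases divide by $t$.

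## III. Auxiliary Problems With Prescribed Secrecy

A *store* consists of a set $Q$ of messages called *cells*, some rules among the cells, and a family of subsets of $Q$, called *bins*, that covers $Q$. For each bin we add one more message, together with a receiver that knows only this message and wants all cells in the bin. The secrecy of the store is $E_j=E_j(Q|\emptyset)$, and $\bar E_j$ is defined likewise.

For $j\in\{2,3\}$, a store is *$c$-bounded over $\mathcal H_j$* if every $h\in\mathcal H_j$ on $Q$ that obeys its rules satisfies
$$h(Q)\le c\max_{T\text{ a bin}}h(T).$$
This implies $\bar E_j\le c$.

For $a\ge b\ge1$, let $\mathcal U(a,b)$ have $a$ cells, no rules among them, and all $b$-subsets as bins. Shearer's inequality [10], which holds for all polymatroids, states that $k\,h(Q)\le\sum_Th(T)$ if each cell lies in at least $k$ of the sets $T$. Hence $\mathcal U(a,b)$ is $(a/b)$-bounded over $\mathcal H_3$. Taking $t=b$ and one free symbol per cell gives $E_2\ge a/b$. When $b=1$, all four secrecies equal $a$. For rational $c\ge1$, let $\mathcal U(c)$ denote any $\mathcal U(a,b)$ with $a/b=c$.

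The *join* $\mathcal G\vee\mathcal G'$ of two stores has the disjoint union of their cells and of their rules among cells. Its bins are all unions $T\cup T'$ of one bin from each store.

**Lemma 2.** Each secrecy of $\mathcal G\vee\mathcal G'$ is at least the larger of the corresponding secrecies of $\mathcal G$ and $\mathcal G'$. If both stores are $c$-bounded over $\mathcal H_j$, then so is their join.

*Proof.* For $E_1,E_2,E_3$, set the cells of one store to zero. For $E_4$, take a set generating all cells of the join, discard the cells of $\mathcal G'$, and replace each bin $T\cup T'$ by $T$. The result generates the cells of $\mathcal G$.

For the second claim, let $T$ maximize $h(T)$ among the bins of $\mathcal G$. Apply the bound for $\mathcal G$ to $h$, and the bound for $\mathcal G'$ to $h(\cdot|Q)$:
$$h(Q\cup Q')\le c\,h(T)+c\max_{T'}h(T'|Q)\le c\max_{T'}h(T\cup T').\qquad∎$$

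The next lemma separates linear from nonlinear codes. It starts from Haemers' graph on triples [11] and a tensor argument of the kind used by Bukh and Cox [12]. Amplification by products follows the approach of [7].

**Lemma 3.** For all $c>1$ and $M>0$ there are two stores, both with $E_3\ge M$ for every $q$, such that for every $q$ one of them is $c$-bounded over $\mathcal H_2$.

*Proof.* Let $J$ be the set of the $220$ triples in $[12]$. Define a $J\times J$ matrix by $G(x,y)=|x\cap y|$ in characteristic two, and by $G(x,y)=|x\cap y|-1$ in odd characteristic. In both cases its diagonal entries are nonzero and its rank is at most $13$.

Consider two systems of rules $A_x\to x$. In the *even* system, $A_x=\{y:|x\cap y|=1\}$. In the *odd* system, $A_x=\{y:|x\cap y|\in\{0,2\}\}$. Fix one system, and let $p=2$ or $p=3$ accordingly.

Over $\mathbb F_p$, row $x$ of $G$ is supported on $A_x\cup\{x\}$. So the kernel of $G$ is admissible, and it has dimension at least $207$.

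Over a field $\mathbb F$ whose characteristic has the opposite parity, $G(x,y)=0$ for $y\in A_x$. Write $G(x,y)=\langle a_x,b_y\rangle$ with $a_x,b_y\in\mathbb F^{13}$. Let subspaces $V_x$ obey the rules, and put $R=\sum_yV_y\otimes b_y^\perp$. Then
$$V_x\otimes a_x\subseteq\sum_{y\in A_x}V_y\otimes a_x\subseteq R.$$
Since $a_x$ lies outside the hyperplane $b_x^\perp$, we get $V_x\otimes\mathbb F^{13}\subseteq R$ for every $x$. Thus
$$\dim\sum_xV_x\le\tfrac{12}{13}\sum_x\dim V_x\le204\max_x\dim V_x.\tag{1}$$

Now take the cells to be $Q=J^k$, with a copy of the rules on every axis-parallel line. The $k$-th tensor power of the kernel is admissible over $\mathbb F_p$ and has dimension at least $207^k$. For the opposite parity, the $220$ sums of subspaces with a fixed first index obey the original rules. Induction on $k$ using (1) therefore gives
$$h(Q)\le204^k\max_xh(x).\tag{2}$$

Choose an integer $\lambda$ with $1-e^{-\lambda}\ge1/c$, and let the bins be all sets of $\mu=\lambda\,204^k$ cells. By (2) applied to $h(\cdot|T)$, we can add a cell to any $T$ so that $h(Q|T)$ is multiplied by at most $1-204^{-k}$. After $\mu$ steps we find a bin with $h(T)\ge(1-e^{-\lambda})h(Q)$. The store is thus $c$-bounded.

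For any $q$, take $t'$ copies of the tensor code, where $t'$ is largest with $p^{\mu t'}\le q^t$. The contents of each bin then fit into one message. Hence $E_3\ge207^k/\mu$, which exceeds $M$ for large $k$. ∎

**Lemma 4.** Let $0\le c_1\le c_2\le c_3\le c_4$ be rational, with $c_1$ and $c_4$ integers. Suppose that either $c_1=c_4$, or $c_1\ge1$ and $c_2>1$. There is a finite list of stores such that, for every $q$ and $j$, all of them have $E_j\ge c_j$ and at least one has $\bar E_j\le c_j$.

*Proof.* If $c_1=c_4$, use $\mathcal U(c_4,1)$, or the empty store if $c_4=0$. Otherwise use the following stores.

1. $\mathcal U(c_1,1)\vee\mathcal U(2c_4,2)$. It has $E_1\ge c_1$ and $E_2\ge c_4$. Suppose that $h\in\mathcal H_1$ is at most one on every bin. If some cell of the second factor is nonzero, then every other cell shares a bin with it, so $h(Q)=1$. Otherwise $h(Q)\le c_1$. Hence $\bar E_1\le c_1$.

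2. $\mathcal U(c_1,1)\vee\mathcal U(c_2)\vee\mathcal F$, for each of the two stores $\mathcal F$ of Lemma 3 with $c=c_2$ and $M=c_4$. Both have $E_1\ge c_1$, $E_2\ge c_2$ and $E_3\ge c_4$. By Lemma 2, one of them has $\bar E_2\le c_2$.

3. $\mathcal U(c_1,1)\vee\mathcal U(c_3)\vee\mathcal D$. The cells of $\mathcal D$ are the $c_4$-subsets of $[a]$, with no rules among them, and bin $i\in[a]$ holds the subsets that avoid $i$. Any $c_4$ bins miss some cell, and every cell lies in a bin, so $E_4(\mathcal D)>c_4$. By Shearer's inequality, $\mathcal D$ is $a/(a-c_4)$-bounded over $\mathcal H_3$. For large $a$, the join therefore has $E_1\ge c_1$, $E_2\ge c_3$, $E_4\ge c_4$ and $\bar E_3\le c_3$.

4. $\mathcal U(c_4,1)$, all of whose secrecies equal $c_4$.

The remaining lower bounds follow from $E_1\le E_2\le E_3\le E_4$. ∎

Both of our main constructions begin with a set of *base* messages and no receivers. To *impose* $(c_1,\dots,c_4)$ on a pair $(S',K')$ of disjoint sets of base messages, add fresh copies of the stores of Lemma 4. For each store, add a *reader* that knows $K'$ and all cells of the store, and wants $S'$. After any number of vectors have been imposed, the following facts hold.

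**(F1)** $\bar E_j(S'|K')\le c_j$ for each imposed pair, because $K'$ and the cells of any of its stores generate $S'$.

**(F2)** Fill the $t$ positions of each base message with zeros and free symbols, allowing repeated symbols. Suppose that, for each imposed pair, at most $\theta c_jt$ symbols occur in $S'$ but not in $K'$. The resulting tuples extend to an admissible set of type $j$ in either of two cases:

- $j\in\{2,3\}$, $\theta<1$ is fixed, and $t$ is large;
- $j=1$ and $\theta=t=1$.

Indeed, by Lemma 1 each store has an admissible set of type $j$ into which we can map those symbols so that the cells determine them. For $j\le2$ the map can be linear.

**(F3)** A set generates all cells of a store only if it contains at least $c_4$ messages of that store, since no rule derives these messages from outside the store.

## IV. A Complete List of Laws

Fix the classes of all messages outside $[r]$, and let $\pi=(K,S,U)$ range over the $3^r$ classifications of $[r]$. Let $\pi_i^U,\pi_i^K,\pi_i^S$ be obtained from $\pi$ by making message $i$ non-sensitive, known or sensitive. Write $\ell_j(\pi)$ for the resulting rate $\mathcal L_j$.

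**Theorem 1.** In every problem, $\ell_1$ and $\ell_4$ are integer-valued, and for all $\pi$, $i$ and $j$,
$$\ell_1(\pi)\ge\ell_2(\pi)\ge\ell_3(\pi)\ge\ell_4(\pi)\ge0,\tag{3}$$
$$\ell_j(\pi_i^U)\le\ell_j(\pi_i^K)\le\ell_j(\pi_i^S)\le\ell_j(\pi_i^U)+1.\tag{4}$$
Conversely, any four rational-valued functions with these properties arise from a single unicast problem, simultaneously for all $q$. In this problem every message outside $[r]$ is sensitive or non-sensitive.

We first show how to make a problem unicast. Splitting a message into additive shares for this purpose is due to Maleki, Cadambe and Jafar [13]. Here we must also account for non-sensitive messages, which a code may correlate with the shares.

**Lemma 5.** Let $\Gamma$ have $m$ receivers, each wanting one message. There is a unicast problem $\Gamma'$ containing the messages of $\Gamma$, and a set $Z$ of $m$ new messages, such that
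$$m+E_j(S|K)\le E'_j(S\cup Z|K)\le m+\bar E_j(S|K)$$
for all $q$ and $j$ and all disjoint sets $S,K$ of messages of $\Gamma$. Here $E'_j$ refers to $\Gamma'$, and $E_j,\bar E_j$ refer to $\Gamma$.

*Proof.* Suppose that message $w$ has rules $A_1\to w,\dots,A_d\to w$, where $d=d_w\ge0$. Add shares $w^0,\dots,w^d$, and put $w^1,\dots,w^d$ in $Z$. Replace the rules for $w$ by
$$\{w^0,\dots,w^d\}\to w,\qquad\{w,w^1,\dots,w^d\}\to w^0,$$
$$A_i\cup\{w^k:k\ne i\}\to w^i\qquad(1\le i\le d).$$
Let $[w]$ be the block formed by $w$ and its shares, and let $[T]$ be the union of the blocks of $T$.

*Lower bound for $j\le3$.* Extend an admissible set of $\Gamma$ by all choices of shares that sum to $x_w$. The result is admissible and has the same type, and $x_Z$ is free.

*Upper bound for $j=3$.* Let $h$ be the polymatroid of an admissible set of $\Gamma'$ with $x_K=0$, as in Section II-C. The new rules give
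$$h([w])\le d_w+1,\qquad h([w])\le d_w\ \text{ for }w\in K,\qquad h([w]\,|\,[A])\le d_w,\tag{5}$$
where the last inequality holds for each rule $A\to w$ of $\Gamma$. Define
$$f(T)=h([T])+\sum_{w\notin T}d_w,\qquad g(T)=\min_{T'\supseteq T}f(T')-\min_{T'}f(T').$$
Since $f$ is submodular, $g$ is a polymatroid. By (5), adding $w$ to $T'$ raises $f$ by at most one. It does not raise $f$ at all if $w\in K$, or if $A\subseteq T'$ for some rule $A\to w$. Thus $g(w)\le1$, $g(K)=0$, and $g$ obeys the rules of $\Gamma$.

Every $T'\supseteq S$ satisfies $h(S\cup Z)\le f(T')$, and $f(\emptyset)=m$. Hence $h(S\cup Z)\le g(S)+m\le\bar E_3(S|K)+m$.

*Upper bound for $j=1,2$.* For an admissible subspace $\mathcal C$ of $\Gamma'$ with $x_K=0$, let $V_w$ be the span over $\overline{\mathbb F}_q$ of the coordinate functionals of $[w]$. Write $V_T=\sum_{w\in T}V_w$. Choose $d_wt$ vectors in each $V_w$, and let $R$ be the span of all chosen vectors. We require the following.

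- The vectors chosen for $w$ span a subspace of codimension at most $t$ in $V_w$, and span all of $V_w$ if $w\in K$.
- For each rule $A\to w$, these vectors and $V_A$ together span $V_A+V_w$.
- $\dim(V_S+R)\ge\dim\mathcal C_{S\cup Z}$.

Each requirement is a lower bound on a rank, and each can be met on its own. The first two follow from (5), and for the third we can choose the coordinates of $Z$. Since the field is infinite, a generic choice meets all of them. The spaces $(V_w+R)/R$ are then feasible in the definition of $\bar E_j(S|K)$. As $\dim R\le mt$, the bound follows.

*The case $j=4$.* Let $K\cup T$ generate $S$ in $\Gamma$. For $w\in T$, select all shares. For any other $w\notin K$ that is derived, select all shares except $w^i$, where rule $i$ first derives $w$. For each remaining $w$, select $w^1,\dots,w^d$. Together with $K$, these $m+|T|$ messages generate $S\cup Z$.

Conversely, let $K\cup T'$ generate $S\cup Z$. Then $T'$ contains at least $d_w$ shares of every $w$, since otherwise no rule of that block could be applied and $Z$ would not be generated. Let $T$ be the set of $w$ with $|T'\cap[w]|>d_w$, so that $|T'|\ge m+|T|$. If $w\notin K\cup T$ is derived, the first rule applied in its block must be the rule for some $w^i$ with $i\ge1$. So $A_i$ was available earlier. By induction along the derivation, $K\cup T$ generates $S$ in $\Gamma$. ∎

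*Proof of Theorem 1.* Integrality and (3) follow from Lemma 1. The inequalities (4) are equivalent to
$$E_j(S|K\cup\{i\})\le E_j(S|K)\le E_j(S\cup\{i\}|K)\le E_j(S|K\cup\{i\})+1,$$
where $i\notin K\cup S$. The first two are immediate. For the third with $j\le3$, restrict $\mathcal C$ to the value of $x_i$ that leaves the largest projection on $S$, and translate. For a subspace, the value zero will do. For $j=4$, add $i$ to the generating set.

Now let $\ell_1,\dots,\ell_4$ be given. Changing one message at a time in (4) shows that, for $\pi=(K,S,U)$ and $\pi'=(K',S',U')$,
$$\ell_j(\pi')\le\ell_j(\pi)+|S'\setminus S|+|U\cap K'|.\tag{6}$$
Put $\Lambda=\max_\pi\ell_1(\pi)$ and $b=2\Lambda+r+2$. The base messages are $[r]$ and a set $B$ of $b$ messages that are always sensitive. For every $\pi$, impose the vector
$$c_j(\pi)=b+|S|-\ell_j(\pi)\ge2$$
on the pair $(B\cup S,K)$. All messages of the stores are non-sensitive. By (F1), $\bar E_j(B\cup S|K)\le c_j(\pi)$. We show that $E_j(B\cup S|K)\ge c_j(\pi)$.

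Let $j\le3$. Take $\eta=0$ and $t=1$ if $j=1$. Otherwise take a small $\eta>0$ and a large $t$. Fill the base messages as follows.

- The first $\lfloor(b-\ell_j(\pi)-\eta)t\rfloor$ positions of $B$ hold distinct free symbols, and the others are zero. At least $r$ messages of $B$ are completely filled.
- Each message in $S$ holds $t$ new free symbols.
- Each message $i\in U$ is a copy of the $i$-th message of $B$.
- Each message in $K$ is zero.

For any $\pi'$, the number of symbols that occur in $B\cup S'$ but not in $K'$ is at most
$$\big(b-\ell_j(\pi)-\eta+|S\cap S'|-|U\cap K'|\big)t\le\big(c_j(\pi')-\eta\big)t,$$
by (6). So (F2) applies. The set $B\cup S$ contains $\lfloor(c_j(\pi)-\eta)t\rfloor$ free symbols, and the claim follows on letting $t\to\infty$ and $\eta\to0$ when $j>1$.

Let $j=4$, and let $K\cup T$ generate $B\cup S$. If no reader's rule can be applied, then $T\supseteq B\cup S$, so $|T|\ge c_4(\pi)$. If the cells of two stores are generated, then (F3) gives $|T|\ge2(b-\Lambda)\ge b+r\ge c_4(\pi)$. In the remaining case exactly one reader is used, belonging to some $\pi'$. Then $T$ contains $U\cap K'$ and $S\setminus S'$, so (F3) and (6) give
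$$|T|\ge c_4(\pi')+|U\cap K'|+|S\setminus S'|\ge c_4(\pi).$$

We have shown that $E_j=\bar E_j=c_j(\pi)$ for every $\pi$ and $j$. Split each receiver into receivers that want one message each, and apply Lemma 5. Declare $Z$ sensitive and the other new messages non-sensitive. The secrecy and the number of sensitive messages both increase by $m$, so the leakage rates are $\ell_j(\pi)$. ∎

**Remark 1.** For fixed $\ell_1$ and $\ell_4$, conditions (3) and (4) define a rational polytope, in which rational points are dense. Theorem 1 therefore also identifies the closure of the set of all realizable quadruples. We make no attempt to keep the number of additional messages small.

**Example 1.** Let $\mathcal A$ be any upward-closed family of subsets of $[r]$. Set all four functions equal to $1$ when $K\cup S\in\mathcal A$, and to $0$ otherwise. Conditions (3) and (4) hold. Thus the classifications with zero leakage rate can follow an arbitrary access structure.

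**Example 2.** Let $r=2$. Take $\ell_1=1+\mathbf 1(2\in S)$ and $\ell_2=\ell_3=\ell_4=\mathbf 1(1\in S)$. For $S=\{1\}$, the scheme of [3] is optimal, with rate $1$. For $S=\{2\}$, it has rate $2$ while the optimum is $0$. The scheme therefore ranks these two classifications in the opposite order to the optimum.

## V. When All Other Messages Are Non-Sensitive

We now fix the adversary's side information $K$, disjoint from $[r]$. The sensitive set $S$ ranges over the subsets of $[r]$, and all remaining messages are non-sensitive. Put $e_j(S)=E_j(S|K)$. For a vector $w$, write $w(T)=\sum_{i\in T}w_i$.

**Theorem 2.** In every problem the following hold.

- (a) For each $j\le3$ and each $S$, there is $w\in[0,1]^r$ with $w(S)=e_j(S)$ and $w(T)\le e_j(T)$ for all $T$. For $j=1$, one can take $w\in\{0,1\}^r$.
- (b) The function $e_4$ is integer-valued, nondecreasing and subadditive, and $e_4(S)\le|S|$.
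- (c) $e_1\le e_2\le e_3\le e_4$.
- (d) If $e_4(S)\ge1$, then $e_1(S)\ge1$. If $e_4(S)\ge2$, then $e_2(S)>1$.

Conversely, any four rational-valued functions satisfying (a)–(d) arise with $K=\emptyset$ from a single problem, simultaneously for all $q$. In this problem no message is wanted by more than two receivers.

Condition (a) makes $e_j$ a maximum of additive functions, a property also known as fractional subadditivity [14]. The argument for (d) parallels the coloring bounds for functional dependencies in [15].

*Proof.* Conditions (b) and (c) follow from the definition of $E_4$ and Lemma 1.

For (a), take a nearly optimal admissible set for $S$, thinned if $j=3$, and let $X$ be uniform on it. Put $w_i=H(X_i|X_{S\cap[i-1]})/t$ for $i\in S$, and $w_i=0$ otherwise. Then $w(S)=H(X_S)/t$ and $w(T)\le H(X_T)/t\le e_j(T)$. For $j=1$ the weights are $0$ or $1$. For $j=2,3$, pass to a convergent subsequence.

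For (d), let $F\supseteq K$ equal its closure. Giving the same free symbol to all messages outside $F$, and zero to those in $F$, is admissible. The choice $F=\operatorname{cl}(K)$ proves the first assertion.

If $e_4(S)\ge2$, none of the $n$ sets $F_i=\operatorname{cl}(K\cup\{i\})$ contains $S$. Use an independent symbol for each $F_i$, and let each message list the symbols it receives. Message $i$ does not receive symbol $i$, so $t=n-1$ suffices. All $n$ symbols occur in $S$, so $e_2(S)\ge n/(n-1)$.

For the converse, take $[r]$ as the base messages. For each nonempty $S'$, impose $(e_1(S'),\dots,e_4(S'))$ on $(S',\emptyset)$. Conditions (c) and (d) allow the use of Lemma 4, and (F1) gives the upper bounds.

For $j\le3$ and a given $S$, take $w$ from (a). Put $\lfloor\theta w_it\rfloor$ distinct free symbols in message $i$, using different symbols for different messages. Fact (F2) applies, and gives $E_j(S|\emptyset)\ge e_j(S)$ as $t\to\infty$ and $\theta\to1$. For $j=1$, take $\theta=t=1$.

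For $j=4$, let $T$ generate $S$, and let $S_1,\dots,S_k$ be the sets whose readers are used. Then $S\subseteq S_1\cup\dots\cup S_k\cup(T\cap[r])$. By (F3) and (b),
$$|T|\ge\sum_ie_4(S_i)+|T\cap[r]|\ge e_4(S).$$

Finally, if a message is wanted by $d>2$ receivers, add $d-1$ non-sensitive copies of it. Arrange all $d$ versions in a cycle of rules, each deriving the next, and let each original receiver want a different version. Every version determines the others, so no secrecy changes. ∎

**Corollary 1.** Rational numbers $\lambda_1,\dots,\lambda_4$ are the four leakage rates of some problem with exactly $s\ge1$ sensitive messages iff the following hold:

- $s\ge\lambda_1\ge\lambda_2\ge\lambda_3\ge\lambda_4\ge0$, and $\lambda_1,\lambda_4$ are integers;
- either $\lambda_1=\lambda_4$, or $\lambda_1\le s-1$ and $\lambda_2<s-1$.

*Proof.* Necessity follows from (a)–(d). For sufficiency, apply Theorem 2 with $r=s$ and $e_j(T)=\min(|T|,s-\lambda_j)$. ∎

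Theorem 2 keeps $K$ fixed for a reason. If $K$ also varies, and no other message is sensitive, then there is no decidable list of laws. Call a set function *almost entropic* if it is a limit of positive multiples of entropy functions. The next proposition adapts the correspondence between matroids and index coding in [7], [16].

**Proposition 1.** Let $\rho$ be the rank function of a matroid on $[r]$. Some problem satisfies $E_3(S|K)=\rho(S|K)$ for all disjoint $S,K\subseteq[r]$ iff $\rho$ is almost entropic.

*Proof.* Suppose that such a problem exists. If $\rho(i|T)=0$, then $i\in\operatorname{cl}(T)$ by (d). A nearly optimal admissible set for $S=[r]$ thus gives a scaled entropy function $h$ with $h\le\rho$ and $h([r])\ge\rho([r])-\eta$. Extending a basis of $T$ to a basis of $[r]$ shows that $h(T)\ge\rho(T)-\eta$. Hence $\rho$ is almost entropic.

Conversely, take the problem on $[r]$ with a rule $A\to i$ whenever $i\notin A$ and $\rho(i|A)=0$. Let $m$ be the number of rules. Then $E_3(S|K)\le E_4(S|K)=\rho(S|K)$.

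Choose random variables with rational probabilities, and $\tau>0$, such that $|H(X_T)/\tau-\rho(T)|\le\eta$ for all $T$. Consider their type class at a large length $k$. Each message takes at most $q^{k\tau(1+\eta)}$ values. For each rule, a value of $x_A$ is compatible with at most $q^{2k\tau\eta}$ values of $x_i$. Go through the rules in turn, keeping only the most frequent $x_i$ for each $x_A$. This leaves an admissible set of size at least $q^{k\tau(\rho([r])-(2m+1)\eta)-o(k)}$. Hence $E_3([r]|\emptyset)=\rho([r])$.

Counting the values of $x_K$, then of $x_S$, and then of the other messages gives
$$\rho([r])\le\rho(K)+E_3(S|K)+\rho([r]|K\cup S).$$
Therefore $E_3(S|K)\ge\rho(S|K)$. ∎

**Remark 2.** It is undecidable whether an integer-valued polymatroid is almost entropic [17]. Such a polymatroid is almost entropic iff its free expansion, which is a matroid, is almost entropic [18]. So realizability in the setting of Proposition 1 is undecidable. By Theorem 1, it becomes a finite check once additional sensitive messages are allowed.

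## VI. Unicast Problems With Two Sensitive Messages

By Corollary 1, two sensitive messages already allow every rational optimal leakage rate in $[0,1]$ when a message may be wanted twice. In unicast problems the scheme of [3] is instead optimal. The next theorem extends results of Gadouleau [19] and Ong [20] on digraphs that become acyclic after deleting two vertices. Here the number of deletions needed may be arbitrarily large.

**Theorem 3.** In a unicast problem, $E_1(S|K)\ge\min(2,E_4(S|K))$ for every $q$. In particular, $\mathcal L_1=\mathcal L_2=\mathcal L^*=\mathcal L_4$ whenever $s\le2$.

*Proof.* By Theorem 2(d), we may assume $E_4\ge2$. Set the messages in $\operatorname{cl}(K)$ to zero and delete them. For each remaining $v$, let $A_v$ be the remaining side information of its receiver, or $\{v\}$ if it has no receiver. All these sets are nonempty, and no single message generates $S$.

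Under these two assumptions, and allowing $v\in A_v$, we find nonzero vectors $\phi(v)\in\mathbb F_q^2$ such that $\phi(v)\in\operatorname{span}\phi(A_v)$ for all $v$, and $\phi(S)$ spans $\mathbb F_q^2$. Viewed as linear functionals, they define an admissible subspace with $\dim\mathcal C_S=2$.

We use induction on the number of messages. To *eliminate* a message $v\notin A_v$, delete it and substitute $A_v$ for it in $S$ and in every $A_u$. The new rules follow from the old ones, and the new $S$ generates the old one. So both assumptions persist.

If $A_v=\{u\}$ with $u\ne v$, eliminate $v$, apply induction, and put $\phi(v)=\phi(u)$.

Otherwise, shrink each $A_v$ either to $\{v\}$ or to a pair not containing $v$, and shrink $S$ to a pair. This only strengthens the requirements on $\phi$. Every singleton equals its closure, so the assumptions persist. Regard all these pairs, including $S$, as the edges of a multigraph.

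Suppose that some $v$ for which $A_v$ is a pair has degree at most one. Eliminate $v$ and apply induction. Choose $\phi(v)$ from $\phi(A_v)$, and if $v$ lies on an edge $\{v,x\}$, choose it independent of $\phi(x)$ whenever possible. Then $\phi(v)$ and $\phi(x)$ have the same span as $\phi(A_v\cup\{x\})$, so all requirements hold.

In the remaining case, let $\nu$ be the number of messages for which $A_v$ is a pair. There are $\nu+1$ edges, and each of these $\nu$ messages has degree at least two. Hence at most two vertices have degree greater than two. Coloring those first and the others greedily gives a proper coloring by $(1,0)$, $(0,1)$ and $(1,1)$. Every pair then spans $\mathbb F_q^2$, as required. ∎

**Example 3.** The number two cannot be increased. Place five messages on a cycle, and let the receiver of each message know its two neighbors. With all messages sensitive, the four rates are the minrank, the vector linear broadcast rate, the broadcast rate and the MAIS bound, namely $(3,5/2,5/2,2)$ [21]. The set $S=\{1,2,4\}$ generates all five messages, so it has the same secrecies as $[5]$. With $K=\emptyset$, its four leakage rates are $(1,1/2,1/2,0)$.

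**Remark 3.** We do not characterize the leakage functions of unicast problems in which all additional messages are non-sensitive. Theorem 3 shows that they form a strictly smaller class than the one in Theorem 2.
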